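# Online Clustering without Substitution: Near-Optimal Cost and Advice on the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-median clustering of a randomly ordered stream of known length, where a point can become a center only when it arrives and is never released. The best published algorithm [Hess, Moshkovitz and Sabato, *NeurIPS* 2021] selects $O(k\log^2k)$ centers and loses a large constant factor in cost. Following an idea from resource allocation with demand predictions, we price centers by running predictions of one latent total, the optimal cost. We obtain a polynomial-time $(1+\epsilon)$-approximation in every metric space, and we determine how many centers such an approximation requires. Given initial advice that underestimates the optimal cost by a factor of at most $\Gamma\in[1,\infty]$,
$$\Theta\left(\frac k\epsilon+k\min\left\{\sqrt{\frac{\log\Gamma}{\log\log k}},\ \frac{\log k}{\log\log k}\right\}\right)$$
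centers are necessary and sufficient for success probability $0.9$. The algorithm does not need to know $\Gamma$, and $\Gamma=\infty$ is the problem without advice.

## 1 Introduction

No-substitution clustering models the choice of representatives when each choice is an irreversible action, such as enrolling a patient in a trial (Hess and Sabato, 2020). A decision maker (DM) sees $n$ points in random order and accepts or rejects each one immediately. At the end, every point pays its distance to the nearest accepted point. The DM wants to approach the cost of the best $k$ centers while accepting few points.

The existing guarantees for general data are far from the optimal cost. Moshkovitz (2021) selects $O(k^5)$ centers with an approximation factor exponential in $k$. Hess et al. (2021) select $O(k\log^2k)$ centers with a large constant factor. Two questions remain. Can the factor be brought arbitrarily close to one with a number of centers independent of $n$? If so, how many centers does this take?

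Our approach comes from the work of Lyu and Cheung (2023) on bandits with knapsacks under time-varying demand. In their model the future matters through a single total $Q$. They scale the opportunity cost of a budget $B$ by $\hat Q_t/B$, where $\hat Q_t$ is a prediction that is refreshed over time. Their lower bounds use instances with a common prefix and different totals. For us, the budget is $k$ and the total is the optimal clustering cost. This total cannot be predicted accurately, because a few unseen outliers may dominate it. We identify a weaker requirement on the predictions, and show that it can be met from the stream itself.

### 1.1 Main Contributions

**Model.** We allow initial advice on the optimal cost, with an error factor $\Gamma$. This interpolates between a known optimum and the original problem.

**Impossibility Results.** Even with exact advice, a $(1+\epsilon)$-approximation needs $\Omega(k/\epsilon)$ centers. With error $\Gamma$, any constant approximation needs $\Omega(k\Phi(\Gamma))$ centers, where
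$$\Phi(\Gamma)=\min\left\{\sqrt{\frac{\ln\Gamma}{\ln\ln k}},\ \frac{\ln k}{\ln\ln k}\right\}.$$

**Algorithm and Analysis.** Our algorithm, Forecast-and-Select (FS), matches both bounds. Its main component accepts a point when the point's estimated benefit exceeds a price. A leave-one-out argument shows that reusing the same data for all these estimates costs only a constant factor.

**Two Specific Oracles.** We construct the predictions that FS needs. One of them looks ahead by a factor of order $\sqrt{\log k}$ in an arbitrary metric space. As a by-product, we obtain the optimal number of centers for every aspect ratio.

### 1.2 Literature Review

**No-substitution clustering:** The closest work is Hess et al. (2021), who also set thresholds from outlier-free cost estimates on prefixes. They achieve a constant factor with $O(k\log^2(k/\delta))$ centers for any failure probability $\delta$. We fix $\delta=0.1$, as Moshkovitz (2021) does, and improve both the factor and the number of centers. Hess and Sabato (2020) use exactly $k$ centers, but assume a bounded diameter and incur an additive error. Adversarial orders require assumptions on the data (Liberty et al., 2016; Bhattacharjee and Moshkovitz, 2021).

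**Facility location:** Pricing centers goes back to Meyerson (2001), and Liberty et al. (2016) derive the price from an estimate of the optimum. Thresholding marginal gains is standard in streaming submodular maximization (Badanidiyuru et al., 2014). Our look-ahead statistic is a smoothed version of the radii of Mettu and Plaxton (2003), which Bădoiu et al. (2005) use to estimate facility location costs.

**Unseen species:** We borrow polynomial extrapolation and moment matching from the estimation of unseen species and support sizes (Raskhodnikova et al., 2009; Orlitsky et al., 2016; Wu and Yang, 2019).

**Reusing data:** Our noisy threshold is inspired by private set cover and the sparse vector technique (Gupta et al., 2010; Kaplan et al., 2021), where an individual stops influencing the algorithm once it is covered.

### 1.3 Notation

We write $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$, and $\mathrm{cost}(Y,S)=\sum_{y\in Y}d(y,S)$. The closed ball in the data set is $B(x,r)$. The largest size of a subset of $Y$ with all pairwise distances greater than $r$ is $\mathrm{pack}(Y,r)$. The Chebyshev polynomial of degree $D$ is $T_D$. Terms $o(1)$ vanish as $k\to\infty$, uniformly over instances.

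## 2 Model

An instance is a multiset $X$ of $n$ points in a metric space, together with an integer $k\ge3$. The latent total is
$$Q=\min_{S\subseteq X,\ |S|\le k}\mathrm{cost}(X,S).$$
We fix an optimal solution. Let $o(x)$ be the distance from $x$ to its optimal center, and let $Q_C=\sum_{x\in C}o(x)$ for each optimal cluster $C$.

**Dynamics.** The DM knows $n$ and $k$. The points arrive in uniformly random order. When a point arrives, the DM observes its distances to the earlier points and irrevocably decides whether to add it to the set $S$ of centers.

**On time.** The DM can sort $n$ independent uniform variables on $[0,1]$ and attach them to the arrivals. We therefore assume that the points have independent uniform arrival times $t_x$, and we write $X_\tau=\{x:t_x\le\tau\}$.

**On the advice.** At the start, the DM receives a number $Q_{\rm adv}\in[Q/\Gamma,Q]$. When $\Gamma=\infty$, the value $Q_{\rm adv}=0$ is always allowed, so the advice is useless.

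**Benchmark.** An algorithm *succeeds* if $|S|\le m$ and $\mathrm{cost}(X,S)\le(1+\epsilon)Q$. Let $m^*(k,\epsilon,\Gamma)$ be the least $m$ for which some algorithm succeeds with probability at least $0.9$, for every $n$, every instance and every allowed advice. An instance with exactly $k$ locations shows that $m^*\ge k$.

## 3 Impossibility Results: Lower Bounds on the Number of Centers

We begin with a bound that no advice on $Q$ can remove.

**Lemma 1.** *For all $\epsilon\in(0,1]$, we have $m^*(k,\epsilon,1)\ge(k-1)/(144\epsilon)$.*

Lemma 1 is proved in Appendix A.1. The DM meets many mildly useful centers before learning which of them will become redundant. The next result quantifies the effect of inaccurate advice.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every fixed $\epsilon>0$, however large, there is $k_0$ such that $m^*(k,\epsilon,\Gamma)\ge ck\Phi(\Gamma)$ for all $k\ge k_0$ and all $\Gamma\in[1,\infty]$.*

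Theorem 1 is proved in Appendix A.2. We construct one stream with about $\Phi(\Gamma)$ checkpoints. At each checkpoint, the prefix is indistinguishable from that of an instance whose optimum is so small that $\Omega(k)$ further selections are compulsory.

## 4 Algorithm and Analysis

Section 4.1 presents the procedure that gives the factor $1+\epsilon$. Section 4.2 combines it with predictions. Section 4.3 states the guarantee, and Section 4.4 outlines its proof.

### 4.1 Refining a Solution at a Given Price

Let $Z$ be a set of centers that are already selected, and let $f\ge0$ be a price. Let $Y$ be a stream whose points have independent uniform times in $[0,1]$. Define
$$\psi_y=\min\{1,d(y,Z)/f\},\qquad \Psi(Y,f)=\sum_{y\in Y}\psi_y,$$
where $\psi_y=\mathbf 1\{d(y,Z)>0\}$ if $f=0$.

A point $x$ with $0<d(x,Z)\le f$ has *class* $g$, the integer power of two with $g/2<d(x,Z)\le g$. Each point $y$ draws $u_y$ uniformly from $(0,1)$ and owns one *token* $(y,g)$ for each class $g$. A point $x$ of class $g$ *covers* this token if
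$$d(y,x)<d(y,Z)-gu_y .$$
Adding $x$ to $Z$ saves $y$ at most $g$, so the probability of covering is the saving divided by $g$.

> **Algorithm 1: Refine$(Y,Z,f)$**
>
> Select every $x$ with $d(x,Z)>f$, and skip every $x$ with $d(x,Z)=0$. Color each point red or blue with equal probability. Run a red copy and a blue copy of the following steps on every point $x$ that has a class $g$, whatever its color.
>
> 1. Let $N_x$ count the tokens $(y,g)$ that $x$ covers, where $y$ arrived earlier, $y$ has the color of the copy, and the token has not been cleared.
> 2. Set $s_x=\lfloor f\sqrt{t_x}/g\rfloor$. Draw a fair coin and an integer $G_x\ge0$ with $\mathbb P(G_x\ge i)=2^{-i}$.
> 3. Select $x$ if $N_x+G_x\ge s_x$.
> 4. Clear the $N_x$ tokens if $N_x+G_x\ge s_x+1$ and the coin shows heads.

All random draws are independent. The gap of one between steps 3 and 4 is essential. If a point is rejected, one additional token could not have made it clear anything.

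**Lemma 2.** *Refine selects at most $144\,\Psi(Y,f)$ points in expectation. Let $S$ consist of these points and $Z$. Then every fixed $c\in Y$ satisfies*
$$\mathbb E\sum_{y\in Y}\big(d(y,S)-d(y,c)\big)^+\le 9f .$$

Lemma 2 is proved in Appendix B.

### 4.2 Details on FS

FS has parameters $\sigma\le1/12$ and $L\ge2$. Put $\tau_i=L^{-i}$ and $I=\lceil\log_L(400k)\rceil$. A point is *early* if it arrives by time $3\sigma$, and *late* otherwise. Let $Y$ be the set of late points.

> **Algorithm 2: Forecast-and-Select (FS)**
>
> Run the two parts in parallel and output all selected points.
>
> **Covering part.** Set $\bar Q=Q_{\rm adv}$. For phases $i=I-1,\dots,0$:
> 1. At time $\tau_{i+1}$, receive a prediction $\hat Q_i$. If $\tau_i\hat Q_i>\bar Q$, *revise* $\bar Q$ to $\hat Q_i$.
> 2. During $(\tau_{i+1},\tau_i]$, select each point farther than $\bar Q/k$ from all earlier selections of this part.
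>
> **Refining part.** By time $3\sigma$, select a set $Z$ of at most $k$ points and receive a prediction $\hat Q_*$. Run Refine$(Y,Z,f)$ with $f=\sigma\hat Q_*/k$, after rescaling $(3\sigma,1]$ to $(0,1]$.

The set $Z$ and the predictions may depend on the past and on fresh randomness. They are constructed in Section 5. We call them *adequate* if
$$\Psi(Y,f)\le 8000k/\sigma, \tag{1}$$
$$\mathrm{pack}(X_{\tau_i},\tau_i\hat Q_i/k)\le2000k\quad\text{for every } i. \tag{2}$$
Adequate predictions may be much smaller than $Q$, since a distant outlier adds at most one to each left-hand side.

### 4.3 Performance Guarantees of FS

**Theorem 2.** *Let $\hat Q_{\max}$ be the largest of $Q_{\rm adv}$, $\hat Q_*$ and the $\hat Q_i$. With probability at least $0.95$, FS satisfies*
$$\mathrm{cost}(X,S)\le Q+2100\sigma Q+3000\sigma\hat Q_{\max}, \tag{3}$$
*and, if the predictions are adequate,*
$$|S|=O\left(\frac k\sigma+k\min\left\{I,\ \sqrt{\log_L(\hat Q_{\max}/Q_{\rm adv})}\right\}\right). \tag{4}$$
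*Here $0/0$ is read as $1$.*

Theorem 2 is proved in Appendix C. Overestimates of $Q$ raise the cost, while underestimates raise the number of centers.

**Comparison with the lower bounds.** To match Section 3, we need adequate predictions of size $O(Q)$, with $L$ a power of $\log k$. The difficulty is that (2) concerns $L$ times more data than the DM has seen when $\hat Q_i$ is issued.

### 4.4 Proof Sketch of Theorem 2

Lemma 2, applied to one point of each optimal cluster, controls the cost of the late points. Early points are served through the late points of their clusters. This fails only for clusters that arrive mostly early. Such clusters contain $O(\sigma k)$ early points in expectation, and the covering part serves each of them within $\hat Q_{\max}/k$.

Between two revisions, the covering part selects $O(k)$ points by (2). A revision in phase $i$ multiplies $\bar Q$ by at least $L^i$. Hence $H$ revisions multiply it by at least $L^{H(H-1)/2}$, which explains the square root in (4).

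## 5 Two Specific Prediction Oracles

Our upper bounds use only that some set of at most $k$ centers has cost $Q$. We may therefore replace $k$ by $\max\{k,k_0\}$ for an absolute constant $k_0$, and assume that $k$ is large. We also assume $n\ge k/\sigma$, since otherwise the DM can select every point.

### 5.1 A Trimmed Oracle

Let $P_1,P_2,P_3$ be the points arriving in $[0,\sigma]$, $(\sigma,2\sigma]$ and $(2\sigma,3\sigma]$.

1. Compute a $7$-approximate $k$-median solution $\mathcal A\subseteq P_1$ for $P_1$. This takes polynomial time (Charikar et al., 2002).
2. Assign each later point to the *cell* of its nearest member of $\mathcal A$, with a fixed rule for ties. Select the first point of $P_2$ in each cell. These points form $Z$.
3. Let $f\ge0$ be the least price with $\Psi(P_3,f)\le4000k$, and output $\hat Q_*=kf/\sigma$.

If $P_1$ or $P_2$ is empty, set $Z=\emptyset$ and $\hat Q_*=0$.

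**Lemma 3.** *With probability at least $0.97$, we have $\hat Q_*\le6Q$ and (1) holds.*

Lemma 3 is proved in Appendix D.1.

### 5.2 An Extrapolating Oracle

Set
$$\Lambda=3\ln k,\quad D=\lceil(\ln k)^{3/4}\rceil,\quad a=\frac{\Lambda}{2D^2},\quad J=\lceil\log_2(4D^2)\rceil,\quad L=\frac1{15a}=\Theta(\sqrt{\ln k}).$$
For $0\le j\le J$, put $a_j=2^ja$ and define
$$q_j(\lambda)=\left[\frac{a_j}{a_j+\lambda}\left(1-\frac{T_D(1-2\lambda/\Lambda)}{T_D(1+2a_j/\Lambda)}\right)\right]^2 .$$
The inner parenthesis vanishes at $\lambda=-a_j$, so $q_j$ is a polynomial of degree less than $2D$. Let $\hat q_j(N)$ be obtained by replacing each power $\lambda^h$ with $(N)_h=N(N-1)\cdots(N-h+1)$. If $N$ is Poisson with mean $\lambda$, then $\mathbb E\hat q_j(N)=q_j(\lambda)$.

Fix a phase $i$, and write $\tau=\tau_{i+1}$, $\tau'=\tau_i$ and $\theta=\tau/15=a\tau'$. The oracle gives every point of $X$ fifteen independent Poisson$(\theta)$ multiplicities, using only $X_\tau$. To do so, it keeps each point of $X_\tau$ with probability $(1-e^{-\tau})/\tau$ and draws its multiplicities conditioned on not all being zero. All other points receive zeros.

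Group the multiplicities into five independent triples $(F,A,A')$, and identify $F$ with its support. For $R$ an integer power of two, put $\rho_j=2^{-j}R$. Each triple computes
$$\hat W=\frac1a\sum_{j=0}^J2^{-j}\sum_{x:\,d(x,F)>2R}A_x\,\hat q_j\Big(\sum_{y\in B(x,\rho_j)}A'_y\Big).$$
The scale $R$ is *flagged* if $\hat W>19k$ for at least three triples. Let $\hat R$ be the largest flagged scale, or $0$ if there is no largest one.

Finally, run the farthest-first traversal of Gonzalez (1985) on $X_\tau$. Let $\gamma$ be the distance from its $(2k+1)$-th point to the first $2k$, or $0$ if there are too few points. The prediction is
$$\hat Q_i=\frac{18k}{\tau'}\max\{2\gamma,\hat R\}.$$
The statistic changes with $R$ only when one of its radii crosses an observed distance. Thus $\hat Q_i$ can be computed in polynomial time.

**Lemma 4.** *In each phase $i$, with probability at least $1-k^{-1+o(1)}$, we have $\hat Q_i\le36Q$ and $\mathrm{pack}(X_{\tau_i},\tau_i\hat Q_i/k)\le2000k$.*

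Lemma 4 is proved in Appendix D.2. We can now state the main result.

**Theorem 3.** *For all $k\ge3$, $\epsilon\in(0,1]$ and $\Gamma\in[1,\infty]$,*
$$m^*(k,\epsilon,\Gamma)=\Theta\big(k/\epsilon+k\Phi(\Gamma)\big),$$
*with absolute constants. FS with the two oracles attains the upper bound in polynomial time, without knowing $\Gamma$.*

*Proof.* Take $\sigma=\epsilon/(2\cdot10^5)$. There are $I=O(\ln k/\ln\ln k)$ phases, so Lemma 4 holds in all of them with probability at least $0.99$. Together with Lemma 3 and Theorem 2, we obtain (3), (4) and $\hat Q_{\max}\le36Q$ with probability at least $0.91$. This proves the upper bound. The lower bound follows from Lemma 1 and from Theorem 1 with $\epsilon=1$. For bounded $k$, the quantity $\Phi(\Gamma)$ is bounded and Lemma 1 suffices. ∎

**Corollary 1.** *Suppose there is no advice, but all nonzero distances are known to lie in $[1,\Delta]$, where $\Delta\ge2$. Then the optimal number of centers is $\Theta(k/\epsilon+k\Phi(\Delta))$.*

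Corollary 1 is proved in Appendix D.3.

## 6 Conclusion

In random order, irrevocable selection can come arbitrarily close to the optimal $k$-median cost. The required number of centers is the sum of a term for precision and a term for uncertainty about the optimum. Our constants are large and have not been optimized. The optimal dependence on a vanishing failure probability, and the dependence on $\epsilon$ for squared distances, are not addressed here.

## Appendix A: Proofs for Section 3

We may assume that the algorithm stops selecting after $m$ selections, since this cannot lower its success probability.

### A.1 Proof for Lemma 1

For $\epsilon>1/9$, the claim follows from $m^*\ge k$. Otherwise let $M=\lfloor(k-1)/(9\epsilon)\rfloor\ge k-1$.

The instance has $M$ blocks of $N$ clients, one small hub per block, and one large hub. Let $\mathcal T$ be a uniformly random set of $k-1$ blocks. A small hub is at distance $1$ from the clients of its block. The large hub is at distance $1$ from the clients of all blocks outside $\mathcal T$. All other distances between distinct points are $2$, so the triangle inequality holds. The value $Q$ does not depend on $\mathcal T$. Choosing the large hub and the small hubs of $\mathcal T$ gives $Q\le MN+2M$.

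Suppose $m\le M/8$. With probability at least $1/2$, at least $M/2$ small hubs precede the large hub. In that case at least $3M/8$ of them are rejected, and these decisions are independent of $\mathcal T$. The fraction of blocks of $\mathcal T$ with a rejected hub then has conditional mean at least $3/8$. It is therefore at least $1/8$ with conditional probability at least $2/7$.

Hence, with probability at least $1/7$,
$$\mathrm{cost}(X,S)\ge MN+\frac{(k-1)N}8-2m\ge\left(1+\frac{9\epsilon}8\right)MN-2m .$$
This exceeds $(1+\epsilon)Q$ for large $N$. Thus $m^*>M/8\ge(k-1)/(144\epsilon)$. ∎

### A.2 Proof for Theorem 1

Let $\ell=\lceil\ln k\rceil$, $b=\ell^8$ and
$$H=\left\lfloor\min\left\{\frac{\ln k}{4\ln b},\ \sqrt{\frac{\ln\Gamma}{5\ln b}}\right\}\right\rfloor .$$
Since $m^*\ge k$, it suffices to prove $m^*\ge kH/25$ when $H\ge1$. Put $\beta=b^{-H}$, so that $k^{-1/4}\le\beta\le1/b$. The checkpoints are $s_j=b^{j-1}\beta$ for $1\le j\le H$.

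**Interpolation.** Let $\lambda_0,\dots,\lambda_\ell$ be the extremal points of $T_\ell$, mapped affinely to $[\ell^{-2},1]$. Let $\mathcal L_0,\dots,\mathcal L_\ell$ be the corresponding Lagrange basis. Outside this interval the basis polynomials alternate in sign, as do the values $\pm1$ of $T_\ell$ at the nodes. For $0\le\lambda\le\ell^{-2}$, this gives
$$\sum_v|\mathcal L_v(\lambda)|\le T_\ell\left(\frac{1+\ell^{-2}}{1-\ell^{-2}}\right)\le\left(\frac{\ell+1}{\ell-1}\right)^\ell\le9. \tag{5}$$

**The reference stream.** The metric is a star. We call its leaves *species*. A species of level $i\in\{0,\dots,H\}$ is at distance $r_i=\beta^{-5i}$ from the root. A species of rate $w$ emits points at its leaf according to a Poisson process of rate $w$ on $[0,1]$.

Independently for each level $i$, the rates of the species form a Poisson point process with intensity $\mu_i$. We take $\mu_0=4k\delta_1$ and, for $i\ge1$,
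$$\mu_i=\beta k\,\delta_1+\frac k2\,\delta_{1/s_i}+\sum_{1\le j<i}\ \sum_{v=0}^\ell\frac{k\,b^{-(i-j)/2}}{\lambda_v}\,\delta_{\lambda_v/s_j}.$$
We call these parts the *rare species*, the *main species*, and the *masks* $j=1,\dots,i-1$. For large $k$, each level emits at most $k/\beta$ points in expectation.

If $N$ points are emitted, add $n-N$ copies of the root with independent uniform times. Given the resulting multiset, the order is uniformly random. The advice is $Q_{\rm adv}=k$.

As $n\to\infty$, we have $\mathbb P(N\ge n)\to0$. For fixed $N$, the total variation distance between $\mathrm{Bin}(n-N,1/2)$ and $\mathrm{Bin}(n,1/2)$ also tends to zero. Up to an arbitrarily small error, we may therefore treat the root arrivals before time $1/2$ as independent of the species, with the same law in all the streams considered here.

**The alternative streams.** For each $j\in\{1,\dots,H\}$, stream $j$ modifies every level $i>j$ as follows. Measure rates by $\lambda=ws_j$. Let $\eta$ be the part of $\mu_i$ formed by the main species and the masks $j'>j$. It is supported on $\lambda\le1/b$, and
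$$\int\lambda\,d\eta\le(\ell+1)k\,b^{-(i-j)/2}\sum_{j'>j}b^{-(j'-j)/2}\le\frac{2(\ell+1)}{\ell^4}\,k\,b^{-(i-j)/2}.$$
Delete $\eta$, and add to the weight of node $v$ in mask $j$ the signed amount
$$\omega_v=\frac{e^{\lambda_v}}{\lambda_v}\int\lambda e^{-\lambda}\mathcal L_v(\lambda)\,d\eta .$$
By (5), we have $\sum_v\lambda_v|\omega_v|\le k\,b^{-(i-j)/2}$ for large $k$. The new weights are thus nonnegative and at most twice the old ones.

For $h\ge1$, consider the number of level-$i$ species seen exactly $h$ times by time $s_j$. These numbers are independent Poisson variables, with means $\int e^{-\lambda}\lambda^h/h!\,d\mu_i$. Interpolation is exact for $\lambda^{h-1}$ when $h\le\ell+1$, so the modification preserves these means. For larger $h$, it changes the mean by at most $2k/h!$.

Given these numbers, the arrival times are independent and uniform on $[0,s_j]$ in both streams. Hence the observations up to time $s_j$ in the reference stream and in stream $j$ are within total variation distance $4Hk/(\ell+2)!=o(1)$.

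**The optimum of stream $j$.** The number of species of level at least $j$ is Poisson with mean at most
$$H\beta k+k/2+O(\ell^3k/\sqrt b)\le0.6k .$$
With probability $1-o(1)$, we can therefore place centers at the root and at all of these species that appear. The lower levels then cost at most $2kr_{j-1}/\beta$ in expectation. By Markov's inequality, they cost at most $kr_{j-1}/\beta^2=k\beta^3r_j$ with probability at least $1-2\beta$.

Also, at least $2k$ species of level $0$ appear with probability $1-o(1)$, which forces $Q\ge k$. So with probability $1-o(1)$,
$$k\le Q\le k\beta^3r_j\le k\,b^{5H^2}\le\Gamma k, \tag{6}$$
and the advice is allowed.

**Forcing selections.** Run the algorithm on the reference stream. For some $j$, it selects at most $m/H$ points of level $j$ by time $s_j$ in expectation. On stream $j$, it therefore selects fewer than $k/20$ such points with probability at least $1-20m/(Hk)-o(1)$.

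Consider the species of level $j$ seen exactly once by time $s_j$. Their number is Poisson with mean between $k/(2e)$ and $k$, so it exceeds $k/10$ with probability $1-o(1)$. When both events hold, at least $k/20$ of these species have been rejected.

Among the species seen once, the rare ones that never return have expected number $\beta ks_j/e\ge\beta^2k/e$. By the marking property of Poisson processes, given the observations, each species seen once independently fails to return with probability at least $\beta^2/e$. Since $\beta^2k\ge\sqrt k$, with conditional probability $1-o(1)$ at least $\beta^2k/100$ rejected species never return.

Each of them costs at least $r_j$. By (6), the cost is then at least $bQ/100$, which exceeds $(1+\epsilon)Q$ for large $k$. Success probability $0.9$ thus requires $20m/(Hk)\ge0.9-o(1)$, and so $m\ge kH/25$. ∎

## Appendix B: Proof for Lemma 2

**Number of selections.** A point with $d(x,Z)>f$ contributes $1=\psi_x$. Consider a point $x$ of class $g$ in one copy.

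If $N_x\le s_x/2$, then $x$ is selected with probability at most
$$2^{-s_x/2}\le\frac2{s_x+1}\le\frac{2g}{f\sqrt{t_x}}\le\frac{4\psi_x}{\sqrt{t_x}} .$$
We have $\mathbb E\,t_x^{-1/2}=2$, and there are two copies. The selections considered so far thus number at most $16\Psi(Y,f)$ in expectation.

If $N_x>s_x/2$, then $N_x\ge(s_x+1)/2>f\sqrt{t_x}/(2g)$. Given the past, the probability of selection is at most four times the probability of clearing. Charge each such clearing equally to its $N_x$ tokens. Token $(y,g)$ is charged at most once, and by at most $2g/(f\sqrt{t_y})$.

If $x$ covers $(y,g)$, then $g/2<d(x,Z)\le d(x,y)+d(y,Z)<2d(y,Z)$. We also have $g<2f$. The classes in which $y$ can be charged therefore sum to at most $8f\psi_y$. The total charge to $y$ is at most $16\psi_y/\sqrt{t_y}$, whose expectation is $32\psi_y$. These selections number at most $128\Psi(Y,f)$ in expectation, which proves the first claim.

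**Remaining gain of $c$.** If $d(c,Z)=0$ or $d(c,Z)>f$, the sum in the lemma is zero. Otherwise let $g$ be the class of $c$, and condition on $t_c=t$. The term $y=c$ is at most $f$.

Fix $y\ne c$. Consider the red copy run with $y$ deleted, keeping the times and random draws of all other points. Let $S^y$ be the set of class-$g$ points that this run selects before $c$. Let $\mathcal E_y$ be the event that

- this run rejects $c$,
- $c$ covers $(y,g)$, and
- no point of $S^y$ covers $(y,g)$.

This event is independent of the time, the color and the coin of $y$.

Suppose first that $y$ is blue. The actual red copy either selects $y$, which then costs nothing, or agrees with the run without $y$. In both cases,
$$\big(d(y,S)-d(y,c)\big)^+\le\mathbf 1\{\text{the run without }y\text{ rejects }c\}\,\big(d(y,Z\cup S^y)-d(y,c)\big)^+ .$$
Since $d(y,c)\ge d(y,Z)-g$, the right-hand side equals $g$ times the probability of $\mathcal E_y$ over $u_y$. Red points are handled by the blue copy in the same way. By symmetry between the colors,
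$$\mathbb E\big(d(y,S)-d(y,c)\big)^+\le g\,\mathbb P(\mathcal E_y). \tag{7}$$

Now call $y$ a *witness* if $\mathcal E_y$ holds, $y$ is red, $t_y<t$, and the coin of $y$ in the red copy shows tails. We draw this coin even if $y$ has no class. The probability of being a witness is $t\,\mathbb P(\mathcal E_y)/4$.

Let $y$ be a witness. We claim that before $c$, the actual red copy clears exactly the same class-$g$ tokens as the run without $y$. We argue by induction over the arrivals. The point $y$ clears nothing, because its coin shows tails. A point $x$ of class $g$ that precedes $y$, or does not cover $(y,g)$, has the same count in both runs. Any other such $x$ is rejected in the run without $y$, by $\mathcal E_y$. Its actual count is larger by one, so $N_x+G_x\le s_x$ in the actual run. It therefore clears nothing in either run. This proves the claim.

It follows that $(y,g)$ is among the $N_c$ tokens counted in the actual red copy. Since the run without $y$ rejects $c$, we also have $N_c\le s_c$. There are therefore at most $s_c$ witnesses, and $\sum_y\mathbb P(\mathcal E_y)\le4s_c/t$.

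By (7), the terms $y\ne c$ have conditional expected sum at most $4gs_c/t\le4f/\sqrt t$. Averaging over $t$ gives $8f$. ∎

## Appendix C: Proof for Theorem 2

**Late points.** Let $C$ be an optimal cluster with center $c$ and with $e_C$ early points. If $C$ has late points, let $c'$ be the late one closest to $c$, and put
$$\xi_C=\sum_{y\in C\cap Y}\big(d(y,S)-d(y,c')\big)^+ .$$
Otherwise put $\xi_C=0$. Given the history up to time $3\sigma$, the late points have independent uniform times, so Lemma 2 bounds the conditional mean of $\xi_C$ by $9f$.

For late $y\in C$ we have $o(c')\le o(y)$, and $o(c')=0$ if $c$ is late. Hence
$$\mathrm{cost}(C\cap Y,S)\le\sum_{y\in C\cap Y}o(y)+\mathbf 1\{c\text{ early}\}Q_C+\xi_C . \tag{8}$$

**Early points.** Suppose $e_C\le|C|/2$. Average the inequality $d(c,S)\le o(y)+d(y,S)$ over the late points of $C$ and apply (8). This gives $d(c,S)\le(3Q_C+\xi_C)/(|C|-e_C)$. The early points of $C$ thus pay at most their optimal cost plus $6e_CQ_C/|C|+\xi_C$.

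If $e_C>|C|/2$, call the early points of $C$ *stranded*. An early point is stranded only if at least half of the other points of its cluster are early. Since $3\sigma\le1/4$, Hoeffding's inequality bounds this probability by $e^{-(|C|-1)/8}\le4/|C|$. For every $t\le3\sigma$, the expected number of stranded points in $X_t$ is therefore at most $4kt$.

As $\tau_I\le1/(400k)$, with probability at least $0.99$ no stranded point arrives by time $\tau_I$. The covering part then serves every stranded point within $\hat Q_{\max}/k$. Writing $N_{\rm str}$ for their number, we obtain
$$\mathrm{cost}(X,S)\le Q+\sum_C\left(\mathbf 1\{c\text{ early}\}+\frac{6e_C}{|C|}\right)Q_C+2\sum_C\xi_C+\frac{\hat Q_{\max}}kN_{\rm str}.$$
The first sum has mean $21\sigma Q$. The term $2\sum_C\xi_C$ has conditional mean at most $18\sigma\hat Q_*$. Finally, $\mathbb EN_{\rm str}\le12\sigma k$. Three applications of Markov's inequality, each with failure probability $0.01$, give (3).

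**Number of centers.** By Lemma 2, with probability at least $0.99$, Refine selects at most $14400\,\Psi(Y,f)$ points. This is $O(k/\sigma)$ under (1).

Consider a maximal run of phases with the same value of $\bar Q$, and let $i$ be its last phase. The points selected by the covering part in this run lie in $X_{\tau_i}$. Their pairwise distances exceed $\bar Q/k\ge\tau_i\hat Q_i/k$. By (2), there are at most $2000k$ of them.

With $H\le I$ revisions, there are at most $H+1$ runs. Revisions occur in distinct phases, and a revision in phase $i$ multiplies $\bar Q$ by at least $L^i$. Hence $Q_{\rm adv}L^{H(H-1)/2}\le\hat Q_{\max}$, which gives (4). The failure probabilities sum to $0.05$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof for Lemma 3

**The offline solution.** Let $E_1$ be the union of the optimal clusters $C$ with $|C\cap P_1|<\sigma|C|/2$. By Chebyshev's inequality, a cluster is included with probability at most $4/(\sigma|C|)$. So $\mathbb E|E_1|\le4k/\sigma$.

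Moving each optimal center to its nearest point of $P_1$ at most doubles the cost on $P_1$. Thus $\mathrm{cost}(P_1,\mathcal A)\le14\sum_{x\in P_1}o(x)$. A cluster $C$ outside $E_1$, with center $c$, satisfies
$$|C|\,d(c,\mathcal A)\le\frac2\sigma\sum_{x\in C\cap P_1}\big(o(x)+d(x,\mathcal A)\big).$$
Summing over these clusters gives $\mathbb E\,\mathrm{cost}(X\setminus E_1,\mathcal A)\le31Q$.

**The selected set.** Condition on $P_1$. The first point $z_V$ of a cell $V\subseteq X\setminus P_1$ is uniform in $V$. Let $E$ consist of $E_1$ and all cells with $z_V\in E_1$ or $z_V\notin P_2$. If $P_1$ is empty, then $E=E_1=X$. We have
$$\mathbb E|E|\le2\,\mathbb E|E_1|+\mathbb E\sum_V|V|(1-\sigma)^{|V|}\le9k/\sigma .$$
For $y\in V\setminus E$, we have $d(y,Z)\le d(y,\mathcal A)+d(z_V,\mathcal A)$. The conditional mean of $|V|\,d(z_V,\mathcal A)\mathbf 1\{z_V\notin E_1\}$ is $\mathrm{cost}(V\setminus E_1,\mathcal A)$. Hence $\mathbb E\,\mathrm{cost}(X\setminus(P_1\cup E),Z)\le62Q$.

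**The prediction.** The history up to time $2\sigma$ determines $E$ and $Z$. Given this history, each point of $X'=X\setminus X_{2\sigma}$ joins $P_3$ independently, with a probability $\sigma'\in[\sigma,2\sigma]$. By Markov's inequality, with probability at least $0.98$,
$$|P_3\cap E|\le1800k,\qquad\mathrm{cost}(P_3\setminus E,Z)\le12400\sigma Q .$$
Then $\Psi(P_3,6\sigma Q/k)\le4000k$, so $\hat Q_*\le6Q$.

The set $Z$ is empty with probability at most $2e^{-k}$. Otherwise $\Psi(X',\cdot)$ is continuous, nonincreasing, and tends to zero. Let $f^\circ\ge0$ be the least price with $\sigma'\Psi(X',f^\circ)\le8000k$. If $f^\circ>0$, then $\Psi(P_3,f^\circ)$ has mean $8000k$ and variance at most $8000k$. It exceeds $4000k$ with probability at least $1-1/(2000k)$, and then $f\ge f^\circ$. If $f^\circ=0$, this inequality is automatic. Since $Y\subseteq X'$, the inequality $f\ge f^\circ$ implies (1). ∎

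### D.2 Proof for Lemma 4

Write $\Pi(t,r)=\mathbb E\,\mathrm{pack}(X_t,r)$. Put $\lambda_x(r)=\theta|B(x,r)|$ and $\nu_x(r)=\tau'|B(x,r)|=\lambda_x(r)/a$.

**Step 1: packing numbers.** Deleting a point lowers a packing number by at most one, and only if the point belongs to a fixed maximum packing. The Efron–Stein inequality therefore gives
$$\mathrm{Var}\big(\mathrm{pack}(X_t,r)\big)\le\Pi(t,r). \tag{9}$$

The points $x\in X_\tau$ that arrive first within $B(x,R)$ form an $R$-packing. A point $x$ is of this kind with probability
$$\frac{1-(1-\tau)^{|B(x,R)|}}{|B(x,R)|}\ge\frac12\min\left\{\theta,\frac1{|B(x,R)|}\right\}.$$
Call $R$ *regular* if $\Pi(\tau,R)\le8k$. For regular $R$ and $r\ge R$, it follows that $\sum_x\min\{\theta,1/|B(x,r)|\}\le16k$. Consequently,
$$\theta\sum_xe^{-\lambda_x(r)}\le16k,\qquad\theta\sum_{x:\,\lambda_x(r)>\Lambda}e^{-\lambda_x(r)}\le16k\Lambda e^{-\Lambda}=k^{-2+o(1)}. \tag{10}$$
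Note that $e^{-\lambda_x(r)}=\mathbb P(d(x,F)>r)$.

**Step 2: the polynomials.** We have $T_D(1+2a_j/\Lambda)\ge1+2D^2a_j/\Lambda\ge2$, and $|T_D|\le1$ on $[-1,1]$. So for $0\le\lambda\le\Lambda$,
$$\tfrac14(1+\lambda/a_j)^{-2}\le q_j(\lambda)\le\tfrac94(1+\lambda/a_j)^{-2}. \tag{11}$$
In particular, the coefficients of $q_j$ in the basis $T_h(1-2\lambda/\Lambda)$ are at most $9/2$ in absolute value. The absolute coefficients of $T_h(1-2z)$ in powers of $z$ sum to $T_h(3)\le6^h$. Those of $q_j$ in powers of $\lambda/\Lambda$ thus sum to at most $36^D$.

If $N$ is Poisson with mean $\lambda\le\Lambda$ and $h\le2D\le\Lambda$, then
$$\mathbb E(N)_h^2=\sum_{v=0}^h\binom hv^2v!\,\lambda^{2h-v}\le\lambda^h(\lambda+h)^h\le(2\Lambda^2)^h .$$
By Minkowski's inequality, $\mathbb E\hat q_j(N)^2\le72^{2D}=k^{o(1)}$.

**Step 3: concentration.** Fix a regular $R$ and one triple. Define
$$U=\{x:d(x,F)>2R,\ \lambda_x(2R)\le\Lambda\},\qquad W=\tau'\sum_{j=0}^J2^{-j}\sum_{x\in U}\big(1+2^{-j}\nu_x(\rho_j)\big)^{-2}.$$
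Let $\hat W_U$ be $\hat W$ with its sum over $x$ restricted to $U$. By (10), we have $\hat W=\hat W_U$ except with probability $k^{-2+o(1)}$. By (11), the mean of $\hat W_U$ given $F$ lies in $[W/4,9W/4]$.

Fix $j$, and let $h_x$ be the value of $\hat q_j$ attached to $x$. The variables $h_x$ and $h_y$ are independent unless $d(x,y)\le2R$. Conditioning on $A'$ gives
$$\mathrm{Var}\Big(\sum_{x\in U}A_xh_x\,\Big|\,F\Big)=\theta\sum_{x\in U}\mathbb Eh_x^2+\theta^2\sum_{x,y\in U}\mathrm{Cov}(h_x,h_y)\le\theta|U|(1+\Lambda)72^{2D}.$$
By (10), we have $\mathbb E\,\theta|U|\le16k$. The weights $2^{-j}/a$ sum to at most $2/a$, so the conditional variance of $\hat W_U$ has mean at most $k^{1+o(1)}$. By Chebyshev's inequality, with probability at least $1-k^{-1+o(1)}$,
$$W/4-k\le\hat W\le9W/4+k. \tag{12}$$

**Step 4: the prediction is not too large.** Let $R^*=\tau'Q/k$ and $R\ge R^*$. An $R$-packing contains at most $k$ points with $o(x)\le R/2$. The number of points of $X_\tau$ with $o(x)>R/2$ is binomial with mean at most $2k/L$. Hence $R$ is regular. Also, $\mathrm{pack}(X_\tau,R^*)\le2k$ with probability $1-O(1/k)$. In that case $\gamma\le R^*$, because the first $2k+1$ points of the traversal are at least $\gamma$ apart.

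We next bound $W$ for a power of two $R\ge R^*$. The pairs $(x,j)$ with $o(x)>\rho_j/2$ contribute at most $\tau'\sum_x4o(x)/R\le4k$. For an optimal cluster $C$, put
$$z_j=2^{-j}\tau'\,|\{x\in C:o(x)\le\rho_j/2\}| .$$
The points counted here are within $\rho_j$ of one another, so they contribute at most $z_j/(1+z_j)^2\le\min\{z_j,1/z_j\}$ to term $j$. Since $z_{j+1}\le z_j/2$, these contributions sum to at most $4$. Thus $W\le8k$.

By (12), each triple has $\hat W>19k$ with probability at most $k^{-1+o(1)}$. The triples are independent, so $R$ is flagged with probability at most $k^{-3+o(1)}$.

It remains to take a union bound over $R$. The test at $R$ depends on $R$ only through the relations $d(x,y)\le r$, for powers of two $r\in[2^{-J}R,2R]$. Every distance in $X$ is within $Q$ of a distance between two optimal centers, possibly equal ones. The distances above $2Q$ therefore occupy $O(k^2)$ dyadic intervals. When $Q>0$, only $O(\log k)$ dyadic intervals lie between $2^{-J}R^*$ and $2Q$, because $\tau'\ge1/(400k)$.

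There are thus $O(Jk^2)$ distinct tests with $R\ge R^*$. With probability at least $1-k^{-1+o(1)}$, none of them is flagged. Together with $\gamma\le R^*$, this gives $\hat Q_i\le36Q$.

**Step 5: $W$ controls the future.** We claim that for every $R$ and $F$,
$$\Pi(\tau',9R)\le\mathrm{pack}(F,R)+\tau'|K|+12W, \tag{13}$$
where $K=\{z:d(z,F)>4R,\ \lambda_z(4R)>\Lambda\}$.

Take a maximum $9R$-packing of an independent copy of $X_{\tau'}$. Its points within $4R$ of $F$ have nearest neighbors in $F$ that are more than $R$ apart. They number at most $\mathrm{pack}(F,R)$. Its points in $K$ number at most $\tau'|K|$ in expectation.

Every remaining point $z$ satisfies $B(z,2R)\subseteq U$, and these balls are disjoint. Each point $z\in U$ with $\nu_z(R)<1$ contributes at least $\tau'/4$ to $W$. The packing therefore contains at most $4W$ such points in expectation.

Now let $\nu_z(R)\ge1$, and set $z^{(0)}=z$. Whenever some $x\in B(z^{(j)},\rho_j)$ has $\nu_x(\rho_{j+1})\ge2^{j+1}$, set $z^{(j+1)}=x$. All the balls $B(z^{(j)},\rho_j)$ lie in $B(z,2R)$. Hence
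$$2^j\le\nu_{z^{(j)}}(\rho_j)\le\Lambda/a=2D^2,$$
and the process stops at some $j\le J-1$.

At that stage, every $x\in B(z^{(j)},\rho_j)$ has $\nu_x(\rho_{j+1})<2^{j+1}$. This ball contributes at least $2^{-(j+1)}\cdot2^j/4=1/8$ to term $j+1$ of $W$. There are thus at most $8W$ such points $z$, which proves (13).

**Step 6: adequacy.** Let $R^\circ$ be the largest power of two with $\Pi(\tau',9R^\circ)>1000k$, or $0$ if there is none. Since $X$ is finite, $\Pi(\tau',18R^\circ)\le1000k$ in both cases. By (9), we have $\mathrm{pack}(X_{\tau'},18R^\circ)\le2000k$ with probability $1-O(1/k)$. It suffices to show that $\max\{2\gamma,\hat R\}\ge R^\circ$ when $R^\circ>0$.

If $R^\circ$ is not regular, then (9) gives $\mathrm{pack}(X_\tau,R^\circ)>2k$ with probability $1-O(1/k)$. The first $2k$ points of the traversal cover $X_\tau$ within distance $\gamma$, so $2\gamma>R^\circ$.

If $R^\circ$ is regular, then (9) and (10) give $\mathrm{pack}(F,R^\circ)\le\mathrm{pack}(X_\tau,R^\circ)\le16k$ and $\tau'|K|\le k$ with probability $1-O(1/k)$. Then $W>80k$ by (13), and $\hat W>19k$ by (12). This holds for all five triples with probability at least $1-k^{-1+o(1)}$, so $R^\circ$ is flagged. On the event of Step 4 the flagged scales are bounded above, and hence $\hat R\ge R^\circ$. ∎

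### D.3 Proof for Corollary 1

The instances of Appendix A.1 have nonzero distances in $[1,2]$. Those of Appendix A.2 have nonzero distances in $[1,2\Gamma]$. Taking $\Gamma=\Delta/2$ gives the lower bound, since $\Phi(\Delta/2)\ge\Phi(\Delta)-O(1)$.

For the upper bound, run FS with $\bar Q$ initialized to $k/2$. Until the first revision, the covering part serves every point it examines at distance zero. After that, $\bar Q\le36Q$ by Lemma 4. The cost analysis is therefore unchanged.

After $H$ revisions we have $\bar Q\ge(k/2)L^{H(H-1)/2}$. Once $\bar Q\ge k\Delta$, the covering part selects at most one more point. Before that there are $O(1+\Phi(\Delta))$ runs of phases, and each selects at most $2000k$ points. ∎
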